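\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled, lined, linesnumbered, longend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Open Problem}
\newtheorem{remark}{Remark}

\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\mar}{\mathsf{margin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vote}[1]{\textnormal{\texttt{Vote}($#1$)}}
\newcommand{\test}{\textnormal{\texttt{Test}}}
\newcommand{\descend}[1]{\textnormal{\texttt{Descend}($#1$)}}

\title{Private learning with consistent oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

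\begin{document}
\maketitle

\begin{abstract}
Neel, Roth and Wu (FOCS'19) asked whether everything that can be learned with differential privacy can be privately learned by an efficient reduction to a non-private learning oracle. By a theorem of Bun, Livni and Moran (FOCS'20), this is a question about classes of finite Littlestone dimension $d$. We answer it for learners that know the class only through the oracle and whose use of examples and of the oracle does not grow with the domain.

For such learners, the optimal sample complexity is $2^d$, up to a factor polynomial in $d$. We give a private learner with $2^d\,\mathrm{poly}(d)$ examples that only asks the oracle for functions consistent with disjoint parts of its sample. Over a finite domain, it runs in time polynomial in the length of its input and of the oracle's answers. We also show that $\Omega(2^d)$ examples are necessary, even with a weighted ERM oracle and unlimited computation. In contrast, $O(d\log d)$ examples are known to suffice when the class is given to the learner.
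\end{abstract}

\section{Introduction}

\paragraph*{Overview of private learning.}
In the PAC model, a learner receives independent examples labeled by an unknown function from a hypothesis class $H$ over a domain $X$. With probability at least $1-\beta$, it has to output a function with error at most $\alpha$. In \emph{private} PAC learning, introduced by Kasiviswanathan et al.~\cite{klnrs}, the learner must also be $(\eps,\delta)$-differentially private: no single example may have much influence on the distribution of its output.

A finite class can be privately learned from $O(\log|H|)$ examples~\cite{klnrs}. In general, a class is privately learnable if and only if its Littlestone dimension $d$ is finite~\cite{almm,blm}, and then the number of examples can be bounded in terms of $d$, with no reference to the size of $H$ or $X$. The first such bound, due to Bun, Livni and Moran~\cite{blm}, was doubly exponential. It was improved to $\widetilde O(d^6)$ by Ghazi et al.~\cite{ggkm}, to $\widetilde O(d^5)$ by Lyu~\cite{lyu}, and recently to $O(d\log d)$ by Moran and Yan~\cite{my}.

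\paragraph*{Oracles for private learning.}
The learners behind these bounds need to know the class. They are defined through the Littlestone dimension of its subclasses, which is hard to compute and even to approximate~\cite{mr}. Without privacy, nothing of the sort is needed. It is enough to call, once, a \emph{consistent oracle}, which returns some function from the class that agrees with a given sample.

Neel, Roth and Wu~\cite{nrw} proposed to build private learners on top of non-private oracles. They did this for classes with small universal identification sets, using an oracle for weighted empirical risk minimization (ERM). Their main open question is whether all privately learnable classes have oracle-efficient private learners. They conjectured a negative answer and proved a barrier for one family of algorithms, the perturbed empirical risk minimizers. Bun, Livni and Moran~\cite{blm} restated the question for Littlestone classes and listed it among their open problems. General reductions to non-private oracles are known if the learner only has to answer a limited number of prediction queries, or if it has public data~\cite{df,btt,block}. Under cryptographic assumptions, neither efficient PAC learning nor efficient online learning implies efficient private learning~\cite{bz,bcd}.

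The corresponding question for \emph{online} learning is much better understood. Assos et al.~\cite{assos} showed that a consistent oracle suffices to make $2^{O(d)}$ mistakes. Kozachinskiy and Steifer~\cite{ks} gave a simple algorithm with $O(256^d)$ mistakes and a lower bound of $3^d$ for deterministic learners. Attias, Hanneke and Ramaswami~\cite{ahr} proved a lower bound of $\Omega(2^d)$ for randomized learners with an ERM oracle.

We know of two ways to approach private learning from these results. One is to plug an oracle-based online algorithm into the reduction of~\cite{blm}. The cost of this reduction is at least exponential in the mistake bound, so the outcome is at best doubly exponential in $d$. The other, for finite $X$, is to reconstruct the whole class with $O(|X|^{d+1})$ realizability queries~\cite{ahr}. We are not aware of any earlier unconditional lower bound that separates general private learners with an ERM oracle from those that know the class.

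\paragraph*{Our results.}
We study learners that know $X$ and $d$ and can access $H$ only through an oracle. The functions returned by the oracle are seen in full. We give a private learner with a consistent oracle that uses
\[
\widetilde O\left(\frac{2^d\ln(1/\delta)}{\alpha\eps}\right)
\]
examples, where $\widetilde O$ hides a polynomial in $d$, $\ln(1/\alpha)$, $\ln(1/\beta)$ and $\ln\ln(1/\delta)$ (Theorem~\ref{thm_main}). It remains private if the oracle gives wrong answers. We complement this with a lower bound of
\[
\Omega\left(\frac{2^d\ln(1/\delta)}{\alpha\eps}\right)
\]
examples for $\delta\le(\eps/(3\cdot 2^d))^2$, and of $\Omega(2^d/(\alpha\eps))$ whenever $\delta<1/(6n)$, where $n$ is the number of examples (Theorem~\ref{thm_lower}). The lower bound allows a weighted ERM oracle, queried on arbitrary points. The total size of the queries can be as large as one likes, provided that it does not depend on the domain.

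Thus, every privately learnable class can be privately learned from a consistent oracle alone, but this has an exponential price, and the base of the exponent is exactly $2$. The hard classes have VC dimension $1$ and only $2^d+1$ functions, so $O(d)$ examples would suffice if they were known. This confirms the conjecture of Neel, Roth and Wu for black-box learners with domain-independent bounds. It says nothing about learners whose resources may grow with $\log|X|$, because the domain in our lower bound is at least doubly exponential in $d$. Both results are for the realizable setting, and the learner may be improper.

The algorithm follows the subsample-and-aggregate scheme~\cite{nrs}. It runs the oracle on disjoint blocks of examples and then privately releases the majority vote of a few of the resulting functions, on the whole domain at once. The main tool is the notion of an \emph{advanced set} of Kozachinskiy and Steifer~\cite{ks}. This is a set of functions in which a subset can have small Littlestone dimension only if it has exponentially small density. They build advanced sets out of the mistakes of majority votes. We go in the opposite direction: we extract an advanced set from the oracle's answers and show that its majority vote survives many deletions. If this set has dimension $\ell$, then its density is about $2^{\ell-d}$, while its vote can be described by about $2^\ell$ voters. The two occurrences of $2^\ell$ cancel, and this gives the base $2$.

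Several other ingredients are borrowed. Subsets with a clear majority at every point are the good sets of Malliaris and Shelah~\cite{ms}. Moran and Yan~\cite{my} use them to count the candidates of their private learner for a known class. Shortening a majority vote by means of the dual VC dimension is an idea of Moran and Yehudayoff~\cite{myeh}. Our selection rule is a variant of the choosing mechanism~\cite{bns} and of sparse selection~\cite{gkm}, with a score in the style of propose-test-release~\cite{dl}. The lower bound combines nested random sets, as in~\cite{ahr}, with a tracing argument, as in~\cite{bz}.

For small constant $\alpha,\beta,\eps$ and for $2^{-d^5}\le\delta\le 2^{-d}$, our bounds are $\Omega(2^d)$ and $O(d^6 2^d)$.
\begin{problem}
What is the right polynomial factor in front of $2^d$?
\end{problem}

\paragraph*{Applications.}
Over a finite domain, our learner can be made to run in time polynomial in $|X|$ and $n$. If $H$ is given as a truth table, a consistent oracle is just a scan of the table. Hence, given the table and a bound $d$ on its Littlestone dimension, one can learn privately in polynomial time from a number of examples that does not depend on the size of the table.

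The aggregation step does not depend on how its input functions were obtained. It therefore turns any non-private PAC learner whose outputs lie in a class of Littlestone dimension $d$ into a private one, with $2^d\,\mathrm{poly}(d)\ln(1/(\beta\delta))$ black-box calls and no other information about this class.

\paragraph*{Organization.}
Section~\ref{sec_prel} collects definitions and standard facts. Section~\ref{sec_model} defines the model and reduces learning to the aggregation of functions. The algorithm and its polynomial-time implementation are in Section~\ref{sec_alg}, and the lower bound is in Section~\ref{sec_lower}.

\section{Preliminaries}
\label{sec_prel}

The domain $X$ is non-empty and at most countable, and the labels are $\pm1$. Throughout, $d\ge1$ is an integer, $\alpha,\beta\in(0,1/2]$, $\eps\in(0,1]$ and $\delta\in(0,1)$.

Consider a complete binary tree whose inner nodes carry points of $X$, and where the two edges leaving each inner node carry $+1$ and $-1$. A class $H\subseteq\{\pm1\}^X$ shatters this tree if, for each root-to-leaf path, some $f\in H$ maps the point at every inner node of the path to the label of the next edge. The \emph{Littlestone dimension} $\ldim(H)$ is the supremum of the depths of shattered trees. We put $\ldim(\varnothing)=-1$. The Littlestone dimension is monotone under inclusion. For non-empty $H$, it is at least the VC dimension and at most $\log_2|H|$.

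We work with finite \emph{lists} of functions, in which repetitions are allowed. A sublist is obtained by deleting some entries, $|F|$ is the number of entries of $F$, and $\ldim(F)$ is the dimension of the set of its entries. For $x\in X$, we denote by $F_x^+$ and $F_x^-$ the sublists of entries that are equal to $+1$ and to $-1$ on $x$, respectively.

\begin{prop}
\label{prop_split}
For every non-empty list $F$ and every $x\in X$, at least one of $F_x^+$, $F_x^-$ has Littlestone dimension less than $\ldim(F)$.
\end{prop}
\begin{proof}
Otherwise, two shattered trees of depth $\ldim(F)$ could be joined under a root carrying $x$.
\end{proof}

The \emph{pattern} of $x$ on $F$ is the vector $(f(x))_{f\in F}$. The next fact is Assouad's bound on the dual VC dimension~\cite{assouad}, combined with the Sauer--Shelah lemma.

\begin{prop}
\label{prop_patterns}
If $1\le|F|\le M$ and $\ldim(F)\le\ell$, then the points of $X$ have at most $(2M)^{2^{\ell+1}}$ different patterns on $F$.
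\end{prop}
\begin{proof}
Suppose that all possible patterns appear on some $2^{\ell+1}$ entries. Index these entries by vectors $s\in\{\pm1\}^{\ell+1}$, and for each $i$ take a point on which the entry with index $s$ is equal to $s_i$, for all $s$. These $\ell+1$ points are shattered, which is impossible. By the Sauer--Shelah lemma, the number of patterns is at most $\sum_{i<2^{\ell+1}}\binom Mi\le(M+1)^{2^{\ell+1}}$.
\end{proof}

For a list $F$ and a function $g\colon X\to\{\pm1\}$, we write
\[
F(x)=\sum_{f\in F}f(x),\qquad \mar(F,g)=\min_{x\in X}\,g(x)F(x).
\]
We say that $F$ \emph{elects} $g$ if $\mar(F,g)>0$, that is, if at every point a strict majority of $F$ agrees with $g$. A list elects at most one function, and the empty list elects none.

A \emph{sample} is a finite sequence of examples $(x,y)\in X\times\{\pm1\}$. A sample, or a distribution $D$ over examples, is \emph{realizable} by $H$ if some $f\in H$ agrees with all its examples. The error of $g$ is $\Pr_{(x,y)\sim D}[g(x)\ne y]$.

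\begin{prop}[Blumer et al.~\cite{behw}]
\label{prop_pac}
Let $H$ have VC dimension at most $d$, and let $D$ be realizable by $H$. A sample of $O((d\ln(1/\alpha)+\ln(1/\beta))/\alpha)$ independent examples from $D$ suffices to ensure that, with probability at least $1-\beta$, all functions from $H$ that agree with it have error at most $\alpha$.
\end{prop}

Two sequences (samples or lists) are \emph{neighbors} if they have the same length and differ in at most one position. A randomized algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-private} if
\[
\Pr[\mathcal A(S)\in E]\le e^{\eps}\Pr[\mathcal A(S')\in E]+\delta
\]
for all neighbors $S,S'$ and all events $E$. We use the following standard properties; see~\cite{dr} for (a) and~\cite{bbg} for (c). Property (b) follows by applying the definition $\kappa$ times.

\begin{prop}
\label{prop_dp}
\begin{enumerate}[(a)]
\item Post-processing preserves privacy. Under adaptive composition, both privacy parameters add up.
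\item If $\mathcal A$ is $(\eps,\delta)$-private and $S,S'$ differ in at most $\kappa$ positions, then
\[
\Pr[\mathcal A(S)\in E]\le e^{\eps\kappa}\Pr[\mathcal A(S')\in E]+\delta\,\frac{e^{\eps\kappa}-1}{e^\eps-1}.
\]
\item Let $\mathcal A$ be $(1,\delta)$-private on samples of length $n_0$, and let $q=n_0/n\le 1$. The algorithm that draws $n_0$ of its $n$ examples at random without replacement and runs $\mathcal A$ on them is $(\ln(1+(e-1)q),q\delta)$-private.
\end{enumerate}
\end{prop}

\section{The model and a simple reduction}
\label{sec_model}

An \emph{oracle} is a map from samples to functions $X\to\{\pm1\}$. It is \emph{consistent} for $H$ if, on every sample realizable by $H$, it returns a function from $H$ that agrees with this sample. Its other answers are arbitrary. An \emph{ERM oracle} for $H$ receives a sample together with real weights of its examples, and returns a function from $H$ that minimizes the total weight of the misclassified examples. With unit weights, an ERM oracle is a consistent oracle.

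A \emph{learner} is a randomized algorithm that may depend on $X,d,\alpha,\beta,\eps,\delta$, but not on $H$. It works as follows:
\begin{itemize}
\item it receives a sample of length $n$;
\item it adaptively queries the oracle on samples of its choice and sees each answer in full;
\item it outputs a function $g\colon X\to\{\pm1\}$.
\end{itemize}
Its computation is unrestricted unless we say otherwise. It has \emph{query size} $Q$ if its queries contain at most $Q$ examples in total, whatever the input and the answers are.

Once an oracle is fixed, the learner becomes a randomized map from samples to functions, and privacy refers to this map. With a given oracle, the learner is \emph{$(\alpha,\beta)$-accurate for $H$} if, for every distribution $D$ realizable by $H$, its output on $n$ independent examples from $D$ has error at most $\alpha$ with probability at least $1-\beta$.

\begin{remark}
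In~\cite{ks}, the consistent oracle may loop on non-realizable samples. Our learner only queries parts of its input, so this never happens when the input is realizable. For privacy on the remaining inputs, any default answer will do. Note also that what is released is the function $g$, for instance as a truth table. A description of $g$ in terms of the oracle's answers need not be private.
\end{remark}

For the upper bound, it is enough to solve a problem that involves neither examples nor oracles.

\begin{definition}
Fix $d$ and $\delta$. An \textbf{$(m,\beta)$-aggregator} is a $(1,\delta)$-private algorithm that receives an arbitrary list $F$ of $m$ functions and outputs either $\bot$ or a function elected by a sublist of $F$. If $\ldim(F)\le d$, it must output $\bot$ with probability at most $\beta$.
\end{definition}

\begin{prop}
\label{prop_reduction}
An $(m,\beta/2)$-aggregator yields a learner that uses
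\[
n=O\left(\frac{m}{\alpha\eps}\left(d\ln\frac1\alpha+\ln\frac m\beta\right)\right)
\]
examples and makes $m$ queries, on disjoint parts of its input. It is $(\eps,\delta)$-private with every oracle. It is $(\alpha,\beta)$-accurate for every $H$ with $\ldim(H)\le d$, with every oracle that is consistent for $H$.
\end{prop}
\begin{proof}
Let $s$ be the sample size from Proposition~\ref{prop_pac} for error $\alpha/2$ and failure probability $\beta/(2m)$, and let $n=\lceil 2ms/\eps\rceil$. The learner draws $ms$ of its examples without replacement, cuts them into $m$ blocks of size $s$, and queries the oracle on each block. It passes the list $F$ of answers to the aggregator and outputs the result, replacing $\bot$ by a constant function.

Changing one of the $ms$ examples changes at most one entry of $F$. Hence, privacy follows from Proposition~\ref{prop_dp}(c) with $q\le\eps/2$.

Assume that the oracle is consistent and the distribution is realizable. Then all entries of $F$ belong to $H$, so $\ldim(F)\le d$. With probability at least $1-\beta$, all entries have error at most $\alpha/2$, and the aggregator outputs a function $g$ elected by a sublist $B$. Whenever $g$ misclassifies an example, so do more than half of the entries of $B$. Therefore, the error of $g$ is at most twice their average error, which is at most $\alpha$.
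\end{proof}

\section{The algorithm}
\label{sec_alg}

\begin{theorem}
\label{thm_main}
For every $d$, there is a learner that is $(\eps,\delta)$-private with every oracle, and $(\alpha,\beta)$-accurate for every class of Littlestone dimension at most $d$, with every consistent oracle for this class. It makes $m$ queries, on disjoint parts of its input, and uses $n$ examples, where
\[
m=O\left(2^d\left(d^5+\ln\frac1{\beta\delta}\right)\right),\qquad
n=O\left(\frac{m}{\alpha\eps}\left(d\ln\frac1\alpha+\ln\frac m\beta\right)\right).
\]

If $X$ is finite, then, at the cost of a factor $O(d)$ in $m$, the learner can be implemented in time polynomial in $n$ and $|X|$.
\end{theorem}

We first prove the theorem without regard to the running time. The polynomial-time version uses this construction as a subroutine and is given at the end of the section.

\begin{proof}[Proof of Theorem~\ref{thm_main}, first part]
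By Proposition~\ref{prop_reduction}, we have to construct an aggregator. It will choose among the functions elected by sublists of its input. This set of candidates depends on the input, so we start with a suitable version of the exponential mechanism~\cite{mt}.

For later use, we allow lists of different lengths. Call two lists \emph{adjacent} if they become equal, up to order, after deleting at most one entry from each. In particular, neighbors are adjacent.

Let $\Omega$ be a set of outcomes and let $\lambda>0$. Suppose that each $o\in\Omega$ has a prior weight $p(o)\in(0,1]$ and, for each input list $F$, a non-negative integer score $\tau(F,o)$. The \emph{selection rule} draws an element of $\Omega\cup\{\bot\}$ with probability proportional to
\[
w_F(o)=p(o)\left((1+\lambda)^{\tau(F,o)}-1\right),\qquad w_F(\bot)=1.
\]
It never draws an outcome with score $0$.

\begin{lemma}
\label{lem_select}
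Assume that $|\tau(F,o)-\tau(F',o)|\le1$ for all adjacent inputs $F,F'$ and all $o$. Assume also that, for each input, the outcomes with positive score are finitely many and have total prior weight at most $\delta$. Then the selection rule satisfies the inequality of $(2\lambda,\lambda\delta)$-privacy for all adjacent inputs. Moreover, for every $o$, it outputs $\bot$ on $F$ with probability at most $p(o)^{-1}(1+\lambda)^{-\tau(F,o)}$.
\end{lemma}
\begin{proof}
Let $F,F'$ be adjacent. If $\tau(F,o)=0$, then $w_F(o)=0$. Otherwise, the bound $\tau(F,o)\le\tau(F',o)+1$ gives $w_F(o)\le(1+\lambda)w_{F'}(o)+\lambda p(o)$. Summing, we obtain
\[
w_F(E)\le(1+\lambda)w_{F'}(E)+\lambda\delta\qquad\text{for all }E\subseteq\Omega\cup\{\bot\}.
\]
Let $Z_F=1+w_F(\Omega)$ be the total weight. The same inequality for $E=\Omega$, with $F$ and $F'$ exchanged, shows that $Z_{F'}\le(1+\lambda)Z_F$. Since $Z_F\ge1$, we get
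\[
\frac{w_F(E)}{Z_F}\le(1+\lambda)^2\,\frac{w_{F'}(E)}{Z_{F'}}+\lambda\delta,
\]
and $(1+\lambda)^2\le e^{2\lambda}$. Finally, $\bot$ has probability $1/Z_F$, and $Z_F\ge1+w_F(o)\ge p(o)(1+\lambda)^{\tau(F,o)}$.
\end{proof}

Our aggregator is the procedure \vote{M} in Algorithm~\ref{alg_vote}. Its score measures how many deletions it takes to stop a function from being elected by a short sublist. Its prior weight pays for the number of such sublists.

\begin{algorithm}[ht]
\caption{\vote{M}}\label{alg_vote}
receive a list $F$ of at most $M$ functions\;
$\Omega:=\{1,\ldots,M\}\times\{\pm1\}^X$\;
$p(k,g):=\delta\cdot(2M)^{-k}$\;
$\tau(F,(k,g)):=$ the least number of entries whose deletion from $F$ leaves no sublist of length at most $k$ that elects $g$\;
run the selection rule with $\lambda=1/8$\;
output $g$ if it draws a pair $(k,g)$, and output $\bot$ otherwise\;
\end{algorithm}

Let us check the assumptions of Lemma~\ref{lem_select}. If $F,F'$ are adjacent and $G$ is their common sublist from the definition of adjacency, then both $\tau(F,o)$ and $\tau(F',o)$ lie between $\tau(G,o)$ and $\tau(G,o)+1$. Next, $(k,g)$ has positive score only if $g$ is elected by one of the at most $M^k$ non-empty sublists of length at most $k$. So the total prior weight of such pairs is at most $\sum_{k\ge1}M^k\delta(2M)^{-k}=\delta$. We conclude that \vote{M} is $(1/4,\delta/8)$-private for adjacent lists, and that each of its outputs other than $\bot$ is elected by a sublist. No assumption on the dimension was needed for this.

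The dimension is used only to show that some outcome has a high score.

\begin{prop}
\label{prop_score}
Let $0\le r\le d$ and $u\ge1$ be integers, and let $F$ be a list of $M=2^ru$ functions with $\ldim(F)\le r$. Then there are $\ell\in\{0,\ldots,r\}$ and $(k,g)\in\Omega$ such that
\[
k\le258\,d^2\,2^\ell\ln(2M),\qquad \tau(F,(k,g))\ge\frac u8\left(1+\frac{2^\ell}{d}\right).
\]
\end{prop}

We first derive the theorem from this proposition. From now on, let $u$ be the least positive integer with
\begin{equation}
\label{eq_u}
u\ge72\ln\frac1{\beta\delta},\qquad u\ge2\cdot10^4\,d^3\ln^2(2^{d+1}u).
\end{equation}
As $\ln^2(2^{d+1}u)=O(d^2+u^{2/5})$, the second condition holds for all $u\ge Cd^5$, where $C$ is an absolute constant. Hence, $u=O(d^5+\ln(1/(\beta\delta)))$.

Take $r$, $M=2^ru$ and $F$ as in Proposition~\ref{prop_score}. By Lemma~\ref{lem_select} and the bound $\ln(9/8)\ge1/9$,
\begin{equation}
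\label{eq_fail}
\Pr[\vote{M}\text{ outputs }\bot\text{ on }F]
\le\frac1\delta\exp\left(258\,d^2\,2^\ell\ln^2(2M)-\frac{2^\ell u}{72d}-\frac u{72}\right)\le\beta.
\end{equation}
Indeed, since $72\cdot258<2\cdot10^4$, the second condition in \eqref{eq_u} makes the sum of the first two terms in the exponent non-positive, whatever $\ell$ is. The first condition gives $e^{-u/72}\le\beta\delta$.

For $r=d$, this says that \vote{2^du} is a $(2^du,\beta)$-aggregator. Replacing $\beta$ by $\beta/2$ and applying Proposition~\ref{prop_reduction}, we obtain the first part of the theorem.

\begin{proof}[Proof of Proposition~\ref{prop_score}]
For $\ell=-1,0,\ldots,d$, define
\[
W(\ell)=2^{\ell+1}-1+\frac{(\ell+1)2^\ell}{d}.
\]
This function is increasing, $W(-1)=0$, and for $0\le\ell\le d$ we have
\begin{equation}
\label{eq_w}
W(\ell)-2W(\ell-1)=1+\frac{2^\ell}d,\qquad W(\ell)\le2^{\ell+2}.
\end{equation}
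In other words, $W$ more than doubles at each step but stays within a constant factor of $2^\ell$.

\begin{definition}
A non-empty list $A$ with $\ldim(A)\le d$ is \textbf{fully advanced} if every sublist $B$ of $A$ satisfies
\[
\frac{W(\ldim(B))}{W(\ldim(A))}\ge\frac{|B|}{|A|}.
\]
\end{definition}
With $16^\ell$ in place of $W(\ell)$, this would be the inequality defining a $\gamma$-advanced set in~\cite{ks}, for the largest conceivable value $\gamma=\ldim(A)$.

Let $A$ be a non-empty sublist of $F$ that maximizes $|A|/W(\ldim(A))$. Denote this maximum by $v$ and put $\ell=\ldim(A)$. By maximality, $A$ is fully advanced. Comparing $A$ with $F$ itself, we also get
\[
v\ge\frac{M}{W(r)}\ge\frac u4.
\]

\begin{lemma}
\label{lem_margin}
Let $\Delta=v(1+2^\ell/d)$. There is a function $g$ with $\mar(A,g)\ge\Delta\ge|A|/(4d)$.
\end{lemma}
\begin{proof}
Take any $x\in X$. By Proposition~\ref{prop_split}, one of $A_x^+,A_x^-$ has dimension at most $\ell-1$. Since $A$ is fully advanced, this part has at most $vW(\ell-1)$ entries. Let $g(x)$ be the label of the other part. By \eqref{eq_w},
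\[
g(x)A(x)\ge|A|-2vW(\ell-1)=v\bigl(W(\ell)-2W(\ell-1)\bigr)=\Delta.
\]
Also by \eqref{eq_w}, we have $\Delta\ge v2^\ell/d\ge vW(\ell)/(4d)=|A|/(4d)$.
\end{proof}

Take this $g$, and set
\[
k=\min\left\{M,\ \left\lfloor256\,d^2\,2^\ell\ln(2M)\right\rfloor+1\right\}.
\]
Then $k\le258\,d^2\,2^\ell\ln(2M)$. As $\Delta/2\ge(u/8)(1+2^\ell/d)$, it is enough to show the following: after the deletion of any set of at most $\Delta/2$ entries from $F$, some sublist of length at most $k$ still elects $g$.

Let $A'$ be what remains of $A$. One deletion decreases the margin by at most $1$, so
\[
\mar(A',g)\ge\frac\Delta2\ge\frac{|A'|}{8d}.
\]
Since $\Delta>0$, the list $A'$ elects $g$, and we are done if $|A'|\le k$.

Otherwise, $k<M$, which means that $k>256\,d^2\,2^\ell\ln(2M)$. Let $B$ consist of $k$ entries of $A'$, drawn at random without replacement. For a fixed $x$, the numbers $g(x)f(x)\in\{\pm1\}$, $f\in A'$, have average at least $1/(8d)$. Hoeffding's inequality, which is valid for sampling without replacement~\cite{hoeffding}, gives
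\[
\Pr[g(x)B(x)\le0]\le\exp\left(-\frac{k}{128d^2}\right)<(2M)^{-2^{\ell+1}}.
\]
Since $g(x)$ is the sign of $A'(x)$, this event depends on $x$ only through the pattern of $x$ on $A'$. We have $\ldim(A')\le\ell$, so there are at most $(2M)^{2^{\ell+1}}$ patterns by Proposition~\ref{prop_patterns}. By the union bound, $B$ elects $g$ with positive probability.
\end{proof}
This finishes the proof of the first part of Theorem~\ref{thm_main}.
\end{proof}

\subsection*{Implementation in polynomial time.}

Let $X$ be finite, and let functions be given by their truth tables. We count arithmetic operations, and we assume that drawing from an explicitly listed distribution takes linear time.

The procedure \vote{M} can be executed in time $2^{O(M)}|X|$: we find the function elected by each sublist, if there is one, and then compute all positive scores by trying all sets of deleted entries. This is polynomial when $M\le\log_2|X|$. A longer list, on the other hand, has enough entries to let us privately choose a \emph{point of $X$} that splits it almost evenly, if such a point exists. One of the two parts then has smaller dimension. So we keep splitting until the parts are short enough for \texttt{Vote}.

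Keep $u$ from \eqref{eq_u}. Let $r$ be the largest number in $\{0,\ldots,d\}$ with $2^ru\le\log_2|X|$, and let $r=-1$ if there is none. If $r=d$, then \vote{2^du} already runs in polynomial time. Assume that $r<d$, and put
\[
h=d-r,\qquad\lambda=\frac1{16(d+1)},\qquad
T=\left\lceil\frac2\lambda\ln\frac{(d+1)|X|}{\beta\delta}\right\rceil,\qquad
m=2^du+2^{h+2}T.
\]
Since $\ln(1+\lambda)\ge\lambda/2$, we have
\begin{equation}
\label{eq_t}
(1+\lambda)^{-T}\le\frac{\beta\delta}{(d+1)|X|}.
\end{equation}
By the choice of $r$, we have $\log_2|X|<2^{r+1}u$. Together with \eqref{eq_u}, this gives $T=O(d\,2^{r+1}u)$, and therefore $m=O(d\,2^du)$.

Let \test{} be the selection rule with this $\lambda$ and with
\[
\Omega=\{\pm1\}^X,\qquad p(g)=\delta,\qquad\tau(G,g)=\max\{0,\lfloor\mar(G,g)/2\rfloor\}.
\]
For adjacent lists, the sums $G(x)$ differ by at most $2$, so the scores differ by at most $1$. Only the function elected by $G$, if it exists, can have positive score. By Lemma~\ref{lem_select}, \test{} is $(2\lambda,\lambda\delta)$-private for adjacent lists.

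On a list $F$ of length $m$, the new aggregator runs \descend{F,0}, see Algorithm~\ref{alg_descend}.

\begin{algorithm}[ht]
\caption{\descend{G,j}}\label{alg_descend}
\If{$j=h$}{
\lIf{$r=-1$}{\Return $\bot$}
\Return the result of \vote{2^ru} on the first $\min\{|G|,2^ru\}$ entries of $G$\;
}
run \test{} on $G$\;
\lIf{it outputs a function $g$}{\Return $g$}
draw $x\in X$ with probability proportional to $(1+\lambda)^{-\lfloor|G(x)|/2\rfloor}$\;
run both \descend{G_x^+,j+1} and \descend{G_x^-,j+1}\;
\Return the first of their results that is not $\bot$, or $\bot$ if there is none\;
\end{algorithm}

There are fewer than $2^{h+1}\le m$ recursive calls, and each takes time polynomial in $m$ and $|X|$. Every output other than $\bot$ is elected by a sublist of $F$. We claim that this is an $(m,2\beta)$-aggregator. Replacing $\beta$ by $\beta/4$ and applying Proposition~\ref{prop_reduction} then gives the second part of Theorem~\ref{thm_main}.

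\medskip
\textbf{Privacy.} For adjacent lists, the weight of each point $x$ changes by a factor of at most $1+\lambda$, so drawing $x$ is $(2\lambda,0)$-private. Imagine that the calls are executed in the order of their depth $j$, and that the results of all tests, draws and votes are published. Fix everything published at depths less than $j$. This determines the calls at depth $j$, and each of them receives those entries of $F$ that take prescribed values on prescribed points. No function meets the conditions of two different calls.

Hence, if one entry of $F$ is replaced, the input changes in at most two calls at depth $j$. In each of them, one entry is inserted, deleted or replaced. The old and the new input are adjacent, and they remain so after truncation to the first $2^ru$ entries. Thus, each of the $h\le d+1$ depths $j<h$ is $(8\lambda,2\lambda\delta)$-private, and depth $h$ is $(1/2,\delta/4)$-private. By composition, the whole procedure is $(1,\delta)$-private.

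\medskip
\textbf{The probability of $\bot$.} Call an execution of \descend{G,j} with $j<h$ \emph{bad} if \test{} outputs $\bot$ and the drawn point satisfies $|G(x)|\ge4T$. Let $\mu=\min_x\lfloor|G(x)|/2\rfloor$. If $\mu\ge T$, then $G$ elects a function with score $\mu$, so \test{} outputs $\bot$ with probability at most $\delta^{-1}(1+\lambda)^{-T}$. If $\mu<T$, then a point with $|G(x)|\ge4T$ is drawn with probability at most $|X|(1+\lambda)^{-T}$. In both cases, by \eqref{eq_t}, the execution is bad with probability at most $\beta/(d+1)$.

Assume that $\ldim(F)\le d$. Follow the branch of the recursion that always goes to the part with the smaller dimension, breaking ties arbitrarily. With probability at least $1-\beta$, no execution on this branch is bad. If \test{} outputs a function somewhere on the branch, the final result is not $\bot$.

Otherwise, the branch consists of lists $G_0=F,G_1,\ldots,G_h$ with $|G_{j+1}|\ge|G_j|/2-2T$. Equivalently, $|G_{j+1}|+4T\ge(|G_j|+4T)/2$, whence
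\[
|G_h|\ge\frac m{2^h}-4T=2^ru>0.
\]
So all these lists are non-empty, and Proposition~\ref{prop_split} gives $\ldim(G_h)\le d-h=r$. For $r=-1$, this is a contradiction. For $r\ge0$, the procedure \vote{2^ru} receives exactly $2^ru$ functions, forming a list of dimension at most $r$. By \eqref{eq_fail}, it outputs $\bot$ with probability at most $\beta$. Overall, the result is $\bot$ with probability at most $2\beta$, as claimed.

\section{The $2^d$ lower bound}
\label{sec_lower}

\begin{theorem}
\label{thm_lower}
Let $d,n,Q\ge1$ and $\alpha\le1/8$, and let $X$ be infinite or sufficiently large in terms of $d,n,Q$. Consider a learner that uses $n$ examples and has query size $Q$. Assume that, for every class $H\subseteq\{\pm1\}^X$ of VC dimension $1$ and Littlestone dimension at most $d$, and with every ERM oracle for $H$, it is $(\eps,\delta)$-private and $(\alpha,1/2)$-accurate for $H$. Then
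\[
n\ge\frac{2^d}{8\alpha\eps}\,\ln\left(1+\frac{\eps}{3\cdot2^d\,\delta}\right).
\]
In particular, $n\ge2^d\ln(1/\delta)/(16\alpha\eps)$ if $\delta\le(\eps/(3\cdot2^d))^2$, and $n\ge2^d/(8\alpha\eps)$ if $\delta<1/(6n)$.
\end{theorem}

\begin{proof}
\textbf{The class and the oracle.}
Let $N=2^d$, and take an integer
\[
K\ge6Ne^n(n+Q+4N^2).
\]
Fix $K+K^2+\ldots+K^{N+1}$ points of $X$, and partition them uniformly at random into \emph{layers} $L_0,\ldots,L_N$ with $|L_j|=K^{N+1-j}$. For $j=1,\ldots,N+1$, let $h_j$ be equal to $+1$ on $L_j\cup\ldots\cup L_N$ and to $-1$ on the rest of $X$. In particular, $h_{N+1}$ is the constant $-1$. Let $H=\{h_1,\ldots,h_{N+1}\}$. This class is a chain, so its VC dimension is $1$. As $|H|<2^{d+1}$, its Littlestone dimension is at most $d$.

Among the functions that minimize the weighted error on a query, the oracle returns the one with the \emph{largest} index. We denote the learner with this oracle by $\mathcal A$.

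The distribution $D$ picks $L_0$ with probability $1-4\alpha$ and each of $L_1,\ldots,L_N$ with probability $4\alpha/N$. It then picks a uniform point of this layer and labels it according to $h_1$. Let $S$ be a sample of $n$ independent examples from $D$. The guarantees of the learner hold for every partition. Unless we say otherwise, probabilities are over the partition, the sample and the coins of the learner.

\bigskip
\textbf{An accurate function singles out a layer.}
For a function $g$, let $a_j(g)$ be the fraction of points of $L_j$ on which $g$ is equal to $+1$.

\begin{definition}
Let $j\in\{1,\ldots,N\}$. A function $g$ \textbf{jumps at $j$} if $a_j(g)-a_{j-1}(g)\ge1/(2N)$.
\end{definition}

The error of $g$ is
\[
(1-4\alpha)\,a_0(g)+\frac{4\alpha}N\sum_{j=1}^N\bigl(1-a_j(g)\bigr).
\]
If it is at most $\alpha$, then $a_0(g)\le2\alpha\le1/4$, and $a_j(g)\ge3/4$ for some $j$. Such a $g$ has to jump somewhere. By the accuracy of the learner,
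\begin{equation}
\label{eq_jump}
\sum_{j=1}^N\Pr[\mathcal A(S)\text{ jumps at }j]\ge\frac12.
\end{equation}

\bigskip
\textbf{A layer that is missing from the sample cannot be found.}
Let $S^j$ be obtained from $S$ by replacing every example from $L_j$ by a fresh uniform point of $L_0$ with the label $-1$.

\begin{lemma}
\label{lem_hidden}
For every $j\in\{1,\ldots,N\}$, we have $\Pr[\mathcal A(S^j)\text{ jumps at }j]\le(n+Q+4N^2)/K$.
\end{lemma}
\begin{proof}
Condition on all layers other than $L_{j-1}$ and $L_j$. This fixes the set $Y=L_{j-1}\cup L_j$ and all functions $h_i$ with $i\ne j$. The layer $L_j$ is a uniformly random subset of $Y$ of size $|Y|/(K+1)$.

Consider an imaginary run of the learner. Its sample $\widetilde S$ is generated like $S^j$, except that each point that should be drawn from $L_{j-1}$ is drawn uniformly from $Y$, and gets the label of $L_{j-1}$. Its oracle returns the minimizer with the largest index among the functions $h_i$, $i\ne j$. This run is independent of $L_j$. Its sample and its queries contain at most $n+Q$ points. Therefore, with probability at least $1-(n+Q)/K$, none of these points is in $L_j$.

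We couple the imaginary run with the real run on $S^j$. They use the same coins, and $S^j$ is obtained from $\widetilde S$ by replacing each point that fell into $L_j$ by a fresh uniform point of $L_{j-1}$. This gives $S^j$ the right distribution.

Suppose that the sample and the queries of the imaginary run avoid $L_j$. Then $S^j=\widetilde S$. The functions $h_j$ and $h_{j+1}$ differ only on $L_j$, so they have the same error on each imaginary query. On such a query, the real oracle prefers $h_{j+1}$ to $h_j$, and hence gives the same answer as the imaginary one. By induction on the number of queries, the two runs coincide.

It remains to bound the probability that the output $g$ of the imaginary run jumps at $j$. Condition on $g$, and let $a$ be the fraction of points of $Y$ on which $g$ is equal to $+1$. Since $g$ is independent of $L_j$, the random variable $a_j(g)$ has mean $a$ and variance at most $1/(4|L_j|)\le1/(4K)$. From $(K+1)a=a_j(g)+Ka_{j-1}(g)$, we get
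\[
a_j(g)-a_{j-1}(g)=\left(1+\frac1K\right)\bigl(a_j(g)-a\bigr).
\]
Thus, a jump requires $a_j(g)-a\ge1/(4N)$. By Chebyshev's inequality, this has probability at most $4N^2/K$.
\end{proof}

\bigskip
\textbf{Using privacy.}
Fix $j$, and let $\kappa\le n$ be the number of examples of $S$ that come from $L_j$. It is binomial with parameters $n$ and $4\alpha/N$. Since $e^\eps-1\le2\eps$,
\[
\mathbb E\,e^{\eps\kappa}=\left(1+\frac{4\alpha}N(e^\eps-1)\right)^n\le e^{8\alpha\eps n/N}.
\]
The samples $S$ and $S^j$ differ in $\kappa$ positions. We apply Proposition~\ref{prop_dp}(b) with the partition and both samples fixed, and then take the expectation. Using $e^{\eps\kappa}\le e^n$, the bound $e^\eps-1\ge\eps$, Lemma~\ref{lem_hidden} and the choice of $K$, we obtain
\begin{align*}
\Pr[\mathcal A(S)\text{ jumps at }j]
&\le e^n\Pr[\mathcal A(S^j)\text{ jumps at }j]+\frac\delta\eps\left(\mathbb E\,e^{\eps\kappa}-1\right)\\
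&\le\frac1{6N}+\frac\delta\eps\left(e^{8\alpha\eps n/N}-1\right).
\end{align*}
Summing over $j$ and comparing with \eqref{eq_jump} gives
\begin{equation}
\label{eq_final}
e^{8\alpha\eps n/N}-1\ge\frac{\eps}{3N\delta},
\end{equation}
which is the main inequality of the theorem.

If $\delta\le(\eps/(3N))^2$, then the right-hand side of \eqref{eq_final} is at least $\delta^{-1/2}$, so $n\ge N\ln(1/\delta)/(16\alpha\eps)$. Finally, if $n<N/(8\alpha\eps)$, then the left-hand side is at most $16\alpha\eps n/N$, which forces $\delta\ge1/(48\alpha n)\ge1/(6n)$.
\end{proof}

\end{document}
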